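\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{An explicit decay rate for a Timoshenko beam with rough parameters and degenerate damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This technical note concerns a clamped Timoshenko beam whose material parameters are only measurable, bounded and bounded away from zero, and whose viscous dampers may vanish on large sets. We introduce an index $a$ that weighs the smaller of the two dampers against the local variation of the impedances. If $a>0$, the state decays at an explicit rate proportional to $a^3$, and the exponent $3$ is optimal. For comparable dampers, positivity of the index is necessary and sufficient for the exponential stability of all beams that obey, up to an additive constant, a prescribed bound on the local variation. For continuous parameters, distinct wave speeds and nonzero distributed rotational damping, we also obtain such an exact condition, without a rate, for dampers with unrelated supports.
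\end{abstract}

\section{Introduction}

Flexible structures are often built from composite materials and are damped only in part. For the Timoshenko beam, exponential stability is known under boundary damping \cite{Kim}, under viscous damping of both equations \cite{Raposo}, and under localized damping in several settings \cite{Shi,Cavalcanti,Alves}. Mattioni, Wu and Le Gorrec \cite[Theorem 3.5]{MWL} obtained an explicit decay rate from a Lyapunov function. They assume that all parameters are absolutely continuous, that both viscous dampers are uniformly positive, and that two further dampers act at the tip. Explicit rates have also been derived by multipliers for boundary damped port-Hamiltonian (PH) systems \cite{Mora}, and by a Lyapunov function for a homogeneous string damped on an interval \cite{Coron}. For rough parameters, Schmid \cite{Schmid} showed that full dissipation at one end stabilizes PH systems with densities of bounded variation, as was known for strings \cite{Cox}. Strings with Zygmund coefficients are still observable \cite{Fanelli}, but Castro and Zuazua \cite{Castro} found H\"older continuous strings that are not. Exponential stability of boundary damped PH systems has been characterized through the fundamental matrices at all frequencies \cite{Trostorff}, recently for arbitrary measurable densities \cite{Kuettler}. To our knowledge, none of these works determines how much damping a given amount of roughness requires, or where it has to be placed.

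We answer this question when roughness is measured by the local variation of the impedances, which may be infinite. Theorem~\ref{thm:main} gives an explicit rate, cubic in a damping index that is computed from this variation and from the minimum of the two dampers. It covers every beam of \cite{MWL}, and it does not require regular parameters, uniformly positive damping or tip dampers. Proposition~\ref{prop:cube} shows that the cube is optimal. Theorem~\ref{thm:exact} shows that the index decides whether \emph{all} beams with a given bound on the local variation are exponentially stable. It applies to comparable dampers and, for continuous parameters with distinct speeds and under a mild nondegeneracy assumption, to dampers with unrelated supports. For example, with two tip dampers bounded variation can be relaxed to exponential integrability of the variation, and this is optimal.

Section~\ref{sec:pre} introduces the index and recalls a semigroup estimate. Section~\ref{sec:main} contains the decay estimate, the sharpness results and three examples. Conclusions are drawn in Section~\ref{sec:con}.

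\section{Preliminaries}\label{sec:pre}

Integrals without limits are taken over $[0,1]$, and $\|\cdot\|$ without a subscript is the $L_2$ norm.

\subsection{The damping index}

A \emph{gauge} is a symmetric function $d:[0,1]^2\to[0,\infty]$ such that $d(x,x)=0$ and $d(x,z)=d(x,y)+d(y,z)$ for $x\le y\le z$. Every gauge satisfies the triangle inequality. The pointwise total variation of a function between $x$ and $y$ is a gauge. So is
\[
d_m(x,y)=\int_x^y m\,d\xi\qquad(x\le y)
\]
for any measurable $m:[0,1]\to[0,\infty]$.

\begin{definition}
A \emph{$d$-profile} is a bounded Borel function $\psi\ge0$ on $[0,1]$ such that $\psi(x)\le e^{d(x,y)}\psi(y)$ whenever $d(x,y)<\infty$. For $0\le b\in L_\infty$ and a number $b_L\ge0$, the \emph{damping index} is
\begin{equation}\label{eq:index}
a(d;b,b_L)=\inf_\psi\mathcal R(\psi),\qquad
\mathcal R(\psi)=\frac{\int b\psi+b_L\psi(1)}{\int\psi},
\end{equation}
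where $\psi$ ranges over the $d$-profiles with $\int\psi>0$.
\end{definition}

Profiles will play the role of energy densities of standing waves.

\begin{lemma}\label{lem:index}
Fix $b,b_L$ and write $a(d)=a(d;b,b_L)$.
\begin{enumerate}[i)]
\item Let $\varphi,\psi\ge0$ be bounded Borel functions with $\varphi(x)\le e^{d(x,y)}\psi(y)$ whenever $d(x,y)<\infty$. Then $a(d)\int\varphi\le\int b\psi+b_L\psi(1)$.
\item If two gauges satisfy $\tilde d\le d+c$ with $0\le c<\infty$, then $a(\tilde d)\ge e^{-c}a(d)$.
\item $a(d_m)$ is the infimum of $\mathcal R(e^g)$ over the absolutely continuous $g$ with $|g'|\le m$ a.e.
\end{enumerate}
\end{lemma}
\begin{proof}
i) We use the envelope familiar from McShane's extension of Lipschitz functions,
\[
\psi_*(x)=\inf\{e^{d(x,y)}\psi(y):d(x,y)<\infty\}.
\]
Then $\varphi\le\psi_*\le\psi$, and $\psi_*$ satisfies the profile inequality by the triangle inequality. To see that $\psi_*$ is Borel, note that the classes of the relation $d<\infty$ are intervals. On the singleton classes, $\psi_*=\psi$. On each of the countably many other classes, $d(x,y)=|V(x)-V(y)|$ with $V$ nondecreasing, and $e^V\psi_*$ is nondecreasing. Hence $\psi_*$ is a profile, and \eqref{eq:index} gives the claim.

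ii) Apply i) to a $\tilde d$-profile $\psi$ and $\varphi=e^{-c}\psi$.

iii) Each such $e^g$ is a profile. Conversely, let $\psi$ be a profile. Adding a small constant preserves this property, so we may assume that $\psi=e^h$ with $h$ bounded and $|h(x)-h(y)|\le d_m(x,y)$. Given $\varepsilon>0$, Lusin's theorem provides a compact set $A$, containing $0$ and $1$ and of measure at least $1-\varepsilon$, on which $h$ is continuous. Choose $n$ such that $h$ oscillates by at most $\varepsilon$ on each set $A\cap[\frac{j-1}n,\frac jn]$, and take the minima and maxima of the nonempty ones as nodes.

Between consecutive nodes $x<y$, truncation and scaling of $m$ give an integrable $0\le\tilde m\le m$ with $\int_x^y\tilde m=|h(y)-h(x)|$. Let $g$ interpolate $h$ at the nodes monotonically, with $|g'|=\tilde m$. Then $|g|\le\sup|h|$, $g(1)=h(1)$ and $|g-h|\le\varepsilon$ on $A$. Thus $\mathcal R(e^g)\to\mathcal R(\psi)$ as $\varepsilon\to0$.
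\end{proof}

\subsection{Resolvent stability theory}

We use the following quantitative Gearhart--Pr\"uss theorem of Wei \cite[Theorem 1.3]{Wei}.

\begin{theorem}\label{thm:wei}
Let $A$ generate a contraction semigroup $T(t)$ on a complex Hilbert space $Z$, and let
\[
\Psi(A)=\inf\{\|(i\lambda-A)z\|_Z:\lambda\in\mathbb R,\ z\in D(A),\ \|z\|_Z=1\}.
\]
Then $\|T(t)z_0\|_Z\le e^{\pi/2-\Psi(A)t}\|z_0\|_Z$ for all $z_0\in Z$ and $t\ge0$.
\end{theorem}

Conversely, the generator of an exponentially stable semigroup has a bounded resolvent on $i\mathbb R$. So exponential stability is equivalent to $\Psi(A)>0$.

\section{Main result}\label{sec:main}

\subsection{Port-Hamiltonian formulation of the beam}

We measure the position $\xi$ and the deflection $w$ in units of the length of the beam, and consider on $[0,1]$
\begin{equation}\label{eq:beam}
\begin{aligned}
&\rho w_{tt}=(K(w_\xi-\phi))_\xi-\gamma w_t,\\
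&I_\rho\phi_{tt}=(EI\phi_\xi)_\xi+K(w_\xi-\phi)-\delta\phi_t,\\
&w=\phi=0\quad\text{at }\xi=0,\\
&K(w_\xi-\phi)=-\gamma_Lw_t,\quad EI\phi_\xi=-\delta_L\phi_t\quad\text{at }\xi=1.
\end{aligned}
\end{equation}
The coefficients are Borel functions defined at every point, and any choice of representatives is allowed. Our standing assumption is that, for some $\Lambda\ge1$,
\begin{equation}\label{eq:bounds}
\Lambda^{-1}\le\rho,I_\rho,K,EI\le\Lambda,\qquad 0\le\gamma,\delta,\gamma_L,\delta_L\le\Lambda .
\end{equation}
The model of \cite{MWL}, with the boundary signs required by its energy balance, has $\gamma_L=\gamma(1)$ and $\delta_L=\delta(1)$.

As in \cite{MWL}, the state is $z=(\rho w_t,I_\rho\phi_t,w_\xi-\phi,\phi_\xi)$. The space $Z=L_2([0,1],\mathbb C^4)$ carries the norm $\|z\|_Z^2=\int z^*\mathcal Hz$, where $\mathcal H=\diag(1/\rho,1/I_\rho,K,EI)$. We write $u=\mathcal Hz=(p,s)$, with velocities $p=(v,\omega)$ and stresses $s=(Q,M)$, and put
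\[
R=\diag(\rho,I_\rho),\quad C=\diag(\tfrac1K,\tfrac1{EI}),\quad S=\diag(\gamma,\delta),\quad S_L=\diag(\gamma_L,\delta_L),\quad N=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
Then \eqref{eq:beam} becomes $\dot z=\mathcal Jz$, where
\[
\mathcal Jz=(s'+N^Ts-Sp,\ p'-Np),\qquad
D(\mathcal J)=\{z:u\in H^1,\ p(0)=0,\ s(1)=-S_Lp(1)\}.
\]

\begin{proposition}\label{prop:gen}
The operator $\mathcal J$ generates a contraction semigroup $T(t)$ on $Z$, and
\begin{equation}\label{eq:diss}
-\re\langle\mathcal Jz,z\rangle_Z=D(p):=\int p^*Sp+p(1)^*S_Lp(1).
\end{equation}
\end{proposition}
\begin{proof}
Integration by parts gives \eqref{eq:diss}. The equation $(\mu-\mathcal J)z=f$ is a linear system of four first order differential equations with four boundary conditions. By variation of constants, it is solvable for every $f$ whenever $\mu-\mathcal J$ is injective. This holds for $\mu=1$ by \eqref{eq:diss}, so the Lumer--Phillips theorem applies.
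\end{proof}

The logarithmic impedances are $\zeta_1=\frac12\log(\rho K)$ and $\zeta_2=\frac12\log(I_\rho EI)$. Let $d_j(x,y)\in[0,\infty]$ be the total variation of $\zeta_j$ between $x$ and $y$. Let $d(x,y)$ be that of $(\zeta_1,\zeta_2)$ for the maximum norm of $\mathbb R^2$. The \emph{index of the damped beam} is
\begin{equation}\label{eq:a}
a=a(d;b,b_L),\qquad b=\min\{1,\gamma,\delta\},\quad b_L=\min\{1,\gamma_L,\delta_L\}.
\end{equation}
The profile $\psi=1$ shows that $a\le2$.

\subsection{Stability analysis}

In the next three lemmas, $\lambda\in\mathbb R$, $z\in D(\mathcal J)$ and $f=(i\lambda-\mathcal J)z$. With $f_{12}=(f_1,f_2)$ and $f_{34}=(f_3,f_4)$, this means
\begin{equation}\label{eq:res}
p'=i\lambda Cs+Np-f_{34},\qquad s'=(i\lambda R+S)p-N^Ts-f_{12}.
\end{equation}
We set $U=\|u\|$, $F=\|f\|$ and $D=D(p)$. By \eqref{eq:bounds} and \eqref{eq:diss},
\begin{equation}\label{eq:D}
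D\le UF,\qquad \|Sp\|^2+|s(1)|^2\le\Lambda D,\qquad \int b|p|^2+b_L|p(1)|^2\le D .
\end{equation}

\begin{lemma}\label{lem:low}
If $|\lambda|\le1/(4\Lambda)$, then $U\le40\Lambda F$.
\end{lemma}
\begin{proof}
Integrate the equation for $p$ from $0$ and the equation for $s$ from $1$. The matrices $e^{tN}$, $|t|\le1$, have norm at most $2$. Hence
\[
\max|p|\le2\|i\lambda Cs-f_{34}\|,\qquad
\max|s|\le2\big(\|i\lambda Rp-f_{12}\|+\|Sp\|+|s(1)|\big).
\]
By \eqref{eq:D},
\[
U\le2(|\lambda|\Lambda U+F)+2\sqrt{2\Lambda UF}\le\tfrac12U+2F+\tfrac14U+8\Lambda F.\qedhere
\]
\end{proof}

The next lemma combines the index with a sidewise energy estimate, a classical tool for strings of bounded variation (see \cite{Cox,Schmid}).

\begin{lemma}\label{lem:side}
For every $\lambda\in\mathbb R$,
\[
aU^2\le\Lambda^2e^\Lambda\Big(2\int b|s|^2+12\Lambda(D+F^2)\Big).
\]
\end{lemma}
\begin{proof}
Let $Y=\diag(e^{\zeta_1},e^{\zeta_2})$ and $r=(p^*Yp+s^*Y^{-1}s)^{1/2}$, so that $\Lambda^{-1}|u|^2\le r^2\le\Lambda|u|^2$. Let $g=\Lambda^{1/2}(|f|+|Sp|)$ and $G=\int g$. We claim that
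\begin{equation}\label{eq:side}
r(x)\le e^{(d(x,y)+\Lambda)/2}\,(r(y)+G)\qquad\text{if }d(x,y)<\infty .
\end{equation}

Fix $x_0$, and define $r_0$ like $r$ but with the constant matrix $Y_0=Y(x_0)$. By \eqref{eq:res},
\begin{align*}
(r_0^2)'={}&2\re\big[i\lambda(p^*Y_0Cs+s^*Y_0^{-1}Rp)\big]
+2\re\big[p^*Y_0Np-s^*Y_0^{-1}N^Ts\big]\\
&+2\re\big[s^*Y_0^{-1}(Sp-f_{12})-p^*Y_0f_{34}\big].
\end{align*}
The first term would vanish with $Y(\xi)$ in place of $Y_0$, because $YC=Y^{-1}R$ is real and diagonal. Its modulus is therefore at most $2c\,d(x_0,\xi)r_0^2$, where $c$ depends only on $\Lambda$ and $\lambda$. By Young's inequality, the second term is bounded by $e^{(\zeta_1(x_0)-\zeta_2(x_0))/2}r_0^2\le\Lambda r_0^2$. The third is bounded by $2gr_0$. Thus
\[
|r_0'|\le\big(\Lambda/2+c\,d(x_0,\xi)\big)r_0+g\quad\text{a.e.},\qquad r(\xi)\le e^{d(x_0,\xi)/2}r_0(\xi).
\]
Now go from $y=x_0$ to $x=x_n$ in $n$ equal steps of length $\ell$, and freeze $Y$ at the start of each step. With $\Delta_k=d(x_{k-1},x_k)$, Gronwall's inequality gives
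\[
r(x_k)\le e^{\Delta_k/2+\ell(\Lambda/2+c\Delta_k)}\Big(r(x_{k-1})+\Big|\int_{x_{k-1}}^{x_k}g\Big|\Big).
\]
Since $\sum\Delta_k=d(x,y)$, iterating and letting $n\to\infty$ proves \eqref{eq:side}.

Lemma~\ref{lem:index} i), with $\varphi=e^{-\Lambda}r^2$ and $\psi=2r^2+2G^2$, now yields
\[
a\Lambda^{-1}e^{-\Lambda}U^2\le2\Lambda\Big(\int b|u|^2+b_L|u(1)|^2\Big)+4G^2 .
\]
By \eqref{eq:D}, the bracket is at most $\int b|s|^2+2\Lambda D$, and $G^2\le2\Lambda(F^2+\Lambda D)$. The lemma follows.
\end{proof}

The dampers act on velocities, so it remains to estimate the stresses where $b>0$. We do this on cells shorter than a wavelength, which needs no regularity of $b$ or of the parameters.

\begin{lemma}\label{lem:stress}
If $|\lambda|\ge1/(4\Lambda)$ and $0<\theta\le1$, then
\[
\int b|s|^2\le3\theta U^2+10^6\Lambda^8\theta^{-2}(D+F^2).
\]
\end{lemma}
\begin{proof}
Divide $[0,1]$ into $\lceil28\Lambda^3|\lambda|\rceil$ cells of equal length $\ell$, and put $\varepsilon=\ell|\lambda|$. Then
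\begin{equation}\label{eq:eps}
\frac1{32\Lambda^3}\le\varepsilon\le\frac1{28\Lambda^3},\qquad \ell\le4\Lambda\varepsilon\le\frac17 .
\end{equation}
For a cell $\Gamma$ set
\[
\beta=\frac1\ell\int_\Gamma b,\qquad P=\max_\Gamma|p|,\qquad\Sigma=\max_\Gamma|s|,\qquad\Phi=\int_\Gamma|f| .
\]
Note that $\beta\le1$, $\int_\Gamma b|s|^2\le\beta\ell\Sigma^2$ and $\Phi^2\le\int_\Gamma|f|^2$.

\emph{Cells with $\beta\le\theta$.} By \eqref{eq:res}, $|u'|\le\Lambda(|\lambda|+2)|u|+|f|$, and $\ell\Lambda(|\lambda|+2)\le9\Lambda^2\varepsilon\le\frac13$. Therefore
\[
\Sigma\le\frac1\ell\int_\Gamma|u|+\int_\Gamma|u'|\le\frac4{3\ell}\int_\Gamma|u|+\Phi .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bad}
\int_\Gamma b|s|^2\le3\theta\int_\Gamma|u|^2+3\int_\Gamma|f|^2 .
\end{equation}

\emph{Cells with $\beta>\theta$.} Let $\Pi^2=(\beta\ell)^{-1}\int_\Gamma b|p|^2$ and $\Omega=\max_{x,y\in\Gamma}|s(x)-s(y)|$. Since $\min_\Gamma|p|\le\Pi$, integration of \eqref{eq:res} gives $P\le\Pi+\Lambda\varepsilon\Sigma+\ell P+\Phi$ and $\Omega\le\Lambda(\varepsilon+\ell)P+\ell\Sigma+\Phi$. By \eqref{eq:eps},
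\begin{equation}\label{eq:osc}
P\le2(\Pi+\Lambda\varepsilon\Sigma+\Phi),\qquad\Omega\le P+4\Lambda\varepsilon\Sigma+\Phi .
\end{equation}
Split $\Gamma$ into three consecutive closed intervals, on each of which $b$ has integral $\beta\ell/3$. Let $x$ and $y$ minimize $|p|$ on the first and on the third. Then $y-x\ge\beta\ell/3$, because $b\le1$. Moreover $|p(x)|^2+|p(y)|^2\le3\Pi^2$, so $|p(y)-p(x)|\le3\Pi$.

Let $s_0$ be a value of $s$ on $\Gamma$ with $|s_0|=\Sigma$. Then $|\int_x^yCs_0|\ge(y-x)\Sigma/\Lambda$. Integrating the equation for $p$ over $[x,y]$, we get
\[
|\lambda|(y-x)\Sigma/\Lambda\le3\Pi+\Phi+(y-x)(|\lambda|\Lambda\Omega+P).
\]
Together with $1/|\lambda|\le4\Lambda$, \eqref{eq:eps} and \eqref{eq:osc}, this implies
\begin{align*}
\Sigma&\le96\Lambda^4\beta^{-1}(3\Pi+\Phi)+\Lambda^2\Omega+4\Lambda^2P\\
&\le96\Lambda^4\beta^{-1}(3\Pi+\Phi)+10\Lambda^2\Pi+11\Lambda^2\Phi+14\Lambda^3\varepsilon\Sigma .
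\end{align*}
The last term is at most $\Sigma/2$. Hence $\Sigma\le600\Lambda^4\theta^{-1}(\Pi+\Phi)$, and
\begin{equation}\label{eq:good}
\int_\Gamma b|s|^2\le10^6\Lambda^8\theta^{-2}\int_\Gamma\big(b|p|^2+|f|^2\big).
\end{equation}
It remains to sum \eqref{eq:bad} and \eqref{eq:good} over the cells and to use \eqref{eq:D}.
\end{proof}

We can now state the decay estimate.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:bounds}, and suppose that the index $a$ in \eqref{eq:a} is positive. Then, for all $z_0\in Z$ and $t\ge0$,
\begin{equation}\label{eq:main}
\|T(t)z_0\|_Z\le e^{\pi/2}e^{-\kappa t}\|z_0\|_Z,\qquad
\kappa=\frac{a^3}{10^9\Lambda^{15}e^{3\Lambda}} .
\end{equation}
\end{theorem}
\begin{proof}
Let $|\lambda|\ge1/(4\Lambda)$. Insert Lemma~\ref{lem:stress}, with $\theta=a/(12\Lambda^2e^\Lambda)\le1$, into Lemma~\ref{lem:side}. This gives
\[
aU^2\le\tfrac a2U^2+3\cdot10^6\Lambda^{10}e^\Lambda\theta^{-2}(D+F^2).
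\]
Since $D\le UF$, we obtain $U^2\le B(UF+F^2)$ with $B=9\cdot10^8\Lambda^{14}e^{3\Lambda}a^{-3}$. Consequently
\[
U\le(B+1)F\le10^9\Lambda^{14}e^{3\Lambda}a^{-3}F .
\]
By Lemma~\ref{lem:low} and $a\le2$, the last bound for $U$ also holds for $|\lambda|\le1/(4\Lambda)$. Finally, $\|z\|_Z\le\Lambda^{1/2}U$ and $F\le\Lambda^{1/2}\|f\|_Z$. Thus $\Psi(\mathcal J)\ge\kappa$, and Theorem~\ref{thm:wei} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
If $b\ge\beta>0$ a.e., then $a\ge\beta$ for every gauge. Hence \eqref{eq:main} covers the beams of \cite{MWL}, with a rate that does not involve derivatives of the parameters.
\end{remark}

\begin{remark}\label{rem:string}
All proofs so far remain valid with $N$ replaced by $0$. Taking two identical components then shows that Theorem~\ref{thm:main} also holds for a single string.
\end{remark}

\subsection{Sharpness of the rate and of the condition}

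The cube comes from dampers placed at a node of the velocity. This effect is well known for the eigenfunctions of a homogeneous string, see \cite{Privat}.

\begin{proposition}\label{prop:cube}
Let $\rho=I_\rho=K=EI=1$, $\gamma_L=\delta_L=0$ and $\gamma=\delta=\mathbf 1_{[0,\alpha]}$. Then $a=\alpha$, and $\mathcal J$ has an eigenvalue $\mu_\alpha$ with $|\re\mu_\alpha|=O(\alpha^3)$ as $\alpha\to0$. Hence the exponent of $a$ in \eqref{eq:main} cannot be lowered, whatever the constants.
\end{proposition}
\begin{proof}
Here $d=0$, so the profiles are constant and $a=\alpha$. Solve \eqref{eq:res} with $f=0$, $p(0)=0$ and $\mu\in\mathbb C$ in place of $i\lambda$. The determinant $\Delta_\alpha(\mu)$ of the map $s(0)\mapsto s(1)$ is entire, and its zeros are the eigenvalues. By Gronwall's inequality, $\Delta_\alpha\to\Delta_0$ locally uniformly. For $\alpha=0$, $\mathcal J$ is skew-adjoint with compact resolvent, so $\Delta_0$ has a zero and does not vanish identically. By Hurwitz's theorem there are eigenvalues $\mu_\alpha$ that stay bounded as $\alpha\to0$.

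The normalized eigenfunctions satisfy $|u'|\le c|u|$ with $c$ independent of $\alpha$. So they are uniformly Lipschitz, and $|p(\xi)|\le c'\xi$. By \eqref{eq:diss}, $-\re\mu_\alpha=\int_0^\alpha|p|^2=O(\alpha^3)$.
\end{proof}

To study the condition $a>0$, we introduce the two string operators
\[
L^1_\lambda(v,Q)=\big((i\lambda\rho+\gamma)v-Q',\ i\lambda Q/K-v'\big),\qquad
L^2_\lambda(\omega,M)=\big((i\lambda I_\rho+\delta)\omega-M',\ i\lambda M/EI-\omega'\big).
\]
Let $\mathcal D_1=\{(v,Q)\in H^1:v(0)=0,\ Q(1)=-\gamma_Lv(1)\}$, and define $\mathcal D_2$ in the same way with $\delta_L$. As in Proposition~\ref{prop:gen}, $L^j_\lambda:\mathcal D_j\to L_2$ is onto whenever it is injective. Equation \eqref{eq:res} reads
\begin{equation}\label{eq:strings}
L^1_\lambda(v,Q)=(f_1,f_3-\omega),\qquad L^2_\lambda(\omega,M)=(f_2+Q,f_4).
\end{equation}
We use the bilinear form $[(h_1,h_2),(v,Q)]=\int(h_1v-h_2Q)$. If $y=(v,Q)\in\mathcal D_1$, and $\hat y=(\hat v,\hat Q)\in H^1$ has $\hat v(0)=0$, then
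\begin{equation}\label{eq:green}
[L^1_\lambda y,\hat y]-[L^1_\lambda\hat y,y]=\int(v\hat Q-Q\hat v)'=v(1)\big(\hat Q(1)+\gamma_L\hat v(1)\big).
\end{equation}
This vanishes for $\hat y\in\mathcal D_1$. The analogous identity holds for $L^2_\lambda$.

We first show that a vanishing index produces a string that is not exponentially stable. The idea of trapping waves by resonant oscillations of the coefficients is that of \cite{Castro}. Here the trapped waves have to follow prescribed profiles, and their construction has to respect a prescribed bound on the variation.

\begin{proposition}\label{prop:trap}
Suppose that $a(d_m;\gamma,\gamma_L)=0$, and let $0<\eta\le\frac12$. There are continuous functions $\zeta,\tau$ with $|\zeta|\le\eta$ and $|\tau-1|\le\eta$ such that:
\begin{enumerate}[i)]
\item the variation of $\zeta$ between any $x$ and $y$ is at most $d_m(x,y)+\eta$;
\item for $\rho=\tau e^\zeta$ and $K=e^\zeta/\tau$, there are $\lambda_n\to\infty$ and $y_n\in\mathcal D_1$ with $\|y_n\|=1$ and $\|L^1_{\lambda_n}y_n\|<1/n$.
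\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal R$ be the quotient in \eqref{eq:index} for $(\gamma,\gamma_L)$. We construct smooth functions $\zeta^{(n)},\tau^{(n)}$ and absolutely continuous functions $g_n$ with $\sum_{j\le n}|g_j'|\le m$, starting from $\zeta^{(0)}=0$ and $\tau^{(0)}=1$. Stage $n$ uses a tolerance $\varepsilon_n\le2^{-n}\eta$, with $\varepsilon_1=\eta/2$.

\emph{Step 1: the target profile.} Put $m_n=m-\sum_{j<n}|g_j'|$. The subtracted function is integrable, so $d_m\le d_{m_n}+c$ for some finite $c$. By Lemma~\ref{lem:index} ii), the index of $d_{m_n}$ vanishes too. By Lemma~\ref{lem:index} iii), there is $g_n$ with $|g_n'|\le m_n$ and $\mathcal R(e^{g_n})<1/(3n)$. Choose a smooth $g$ with $\int|g'-g_n'|<2^{-n-1}\eta$ and $\mathcal R(e^g)<1/(3n)$.

Let $k$ be a smooth $\pi$-periodic function such that $k$ has mean $0$ and $|k|$ has mean $1$. Let $\nu$ be the mean of $k(\vartheta)\cos2\vartheta$. By taking a narrow positive bump at $0$ and its negative at $\pi/2$, we make $\nu$ so close to $1$ that $\mathcal R(e^{\nu g})<1/(3n)$.

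\emph{Step 2: the new coefficients.} Let $\vartheta(\xi)=\lambda\int_0^\xi\tau^{(n-1)}$, where $\lambda\to\infty$ through values with $\cos\vartheta(1)=0$. Define
\[
\zeta=\zeta^{(n-1)}-\int_0^\xi g'k(\vartheta),\qquad
\tau=\tau^{(n-1)}-\frac{\zeta'\sin2\vartheta}{2\lambda},\qquad
r=\exp\Big(-\frac12\int_0^\xi\zeta'\cos2\vartheta\Big).
\]
Recall the periodic form of the Riemann--Lebesgue lemma: if $\chi$ is continuous, and $h$ is continuous and periodic with mean $\bar h$, then $\int_0^\xi\chi\,h(\vartheta)\to\bar h\int_0^\xi\chi$ uniformly in $\xi$. Since $\zeta'$ is bounded independently of $\lambda$, we get, uniformly in $\xi$,
\[
\zeta\to\zeta^{(n-1)},\qquad\tau\to\tau^{(n-1)},\qquad r^2\to e^{\nu(g-g(0))},\qquad
\int_0^\xi|g'k(\vartheta)|\to\int_0^\xi|g'| .
\]
Fix $\lambda=\lambda_n\ge n$ so large that $\zeta^{(n)}:=\zeta$ and $\tau^{(n)}:=\tau$ differ from their predecessors by at most $\varepsilon_n$, that $\mathcal R(r^2)<1/(3n)$, and that
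\begin{equation}\label{eq:budget}
\int_x^y\big|(\zeta^{(n)}-\zeta^{(n-1)})'\big|\le\int_x^y|g_n'|+2^{-n}\eta\qquad\text{for all }x<y .
\end{equation}

\emph{Step 3: a weakly damped wave.} Take $\rho=\tau e^\zeta$ and $K=e^\zeta/\tau$. Define $\hat y=(\hat v,\hat Q)$ in Pr\"ufer form,
\[
\hat v=ire^{-\zeta/2}\sin\vartheta,\qquad\hat Q=re^{\zeta/2}\cos\vartheta .
\]
From $\vartheta'=\lambda\tau+\frac12\zeta'\sin2\vartheta$ and $r'/r=-\frac12\zeta'\cos2\vartheta$ we find $\hat v'=i\lambda\hat Q/K$ and $\hat Q'=i\lambda\rho\hat v$. So $L^1_\lambda\hat y=(\gamma\hat v,0)$ and $\hat v(0)=\hat Q(1)=0$. Write $D_1(v)=\int\gamma|v|^2+\gamma_L|v(1)|^2$. Since $|\zeta|\le\frac12$,
\[
D_1(\hat v)\le e\,\mathcal R(r^2)\|\hat y\|^2<\|\hat y\|^2/n .
\]

Suppose that $\|y\|\le n\|L^1_\lambda y\|$ for all $y\in\mathcal D_1$. Then there is $y=(v,Q)\in\mathcal D_1$ with $L^1_\lambda y=(\overline{\hat v},-\overline{\hat Q})$. It satisfies $D_1(v)=\re\int y^*L^1_\lambda y\le n\|\hat y\|^2$. By \eqref{eq:green},
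\[
\|\hat y\|^2=\int\gamma\hat vv+\gamma_L\hat v(1)v(1)\le\sqrt{D_1(\hat v)D_1(v)}<\|\hat y\|^2,
\]
which is absurd. Hence some $y_n\in\mathcal D_1$ has $\|y_n\|=1$ and $\|L^1_{\lambda_n}y_n\|<1/n$.

The space $\mathcal D_1$ does not depend on $\rho$ and $K$. We can therefore choose $\varepsilon_{n+1}\le\varepsilon_n/2$ so small that this strict inequality persists when $\zeta^{(n)}$ and $\tau^{(n)}$ are changed uniformly by at most $2\varepsilon_{n+1}$.

\emph{Step 4: the limit.} The pairs $(\zeta^{(n)},\tau^{(n)})$ converge uniformly. The limit is within $\eta$ of $(0,1)$ and within $2\varepsilon_{n+1}$ of the $n$th pair, which gives ii). Summing \eqref{eq:budget} over $n$ gives i).
\end{proof}

The next lemma, of compensated compactness type, lets us pass between the strings and the beam. We say that a beam has \emph{distinct speeds} if $K/\rho\ne EI/I_\rho$ at every point of $[0,1]$.

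\begin{lemma}\label{lem:orth}
Let $\rho,I_\rho,K,EI$ be continuous, with distinct speeds. Consider sequences $|\lambda|\to\infty$ and $(v,Q),(\omega,M)\in H^1$, the index being omitted. If $(v,Q)$, $(\omega,M)$, $L^1_\lambda(v,Q)$ and $L^2_\lambda(\omega,M)$ are bounded in $L_2$, then $\int Q\omega\to0$.
\end{lemma}
\begin{proof}
For small $\varepsilon>0$, let $Y_\varepsilon\in C^1$ be uniformly within $\varepsilon$ of $\sqrt{\rho K}$. The function $Y_\varepsilon|v|^2+|Q|^2/Y_\varepsilon$ is bounded in $L_1$. By the cancellation used in Lemma~\ref{lem:side}, the $L_1$ norm of its derivative is at most $c\varepsilon|\lambda|+c_\varepsilon$, with $c$ independent of $\varepsilon$. Therefore $\max|(v,Q)|^2=o(|\lambda|)$, and likewise $\max|(\omega,M)|^2=o(|\lambda|)$.

Put $X_1=Q\omega/K+vM/EI$ and $X_2=I_\rho Q\omega+\rho vM$. Then $(v\omega)'-i\lambda X_1$ and $(QM)'-i\lambda X_2$ are bounded in $L_1$. Multiply them by $\chi/\lambda$, with $\chi\in C^1([0,1])$, and integrate by parts. The boundary terms tend to zero, so $\int\chi X_j\to0$. As $X_j$ is bounded in $L_1$, this extends to continuous $\chi$. The lemma follows from
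\[
Q\omega=\frac{X_2-\rho EI\,X_1}{I_\rho-\rho EI/K}.\qedhere
\]
\end{proof}

In the following theorem the dampers are fixed, and a \emph{beam} is any choice of $\rho,I_\rho,K,EI$ that satisfies \eqref{eq:bounds} for some $\Lambda$. For two gauges, $\tilde d\preceq d$ means that $\tilde d\le d+c$ for some finite constant $c$.

\begin{theorem}\label{thm:exact}
Let $\gamma,\delta\ge0$ be bounded, let $\gamma_L,\delta_L\ge0$, and let $m,m_1,m_2:[0,1]\to[0,\infty]$ be measurable.
\begin{enumerate}[i)]
\item Suppose that the dampers are comparable, i.e. $c^{-1}\gamma\le\delta\le c\gamma$ and $c^{-1}\gamma_L\le\delta_L\le c\gamma_L$ for some $c\ge1$. Then all beams with $d\preceq d_m$ are exponentially stable if and only if $a(d_m;\gamma,\gamma_L)>0$.
\item Suppose that $\delta$ is not a.e. zero, or that $\gamma_L>0$. Then all beams with continuous parameters, distinct speeds, $d_1\preceq d_{m_1}$ and $d_2\preceq d_{m_2}$ are exponentially stable if and only if
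\[
a(d_{m_1};\gamma,\gamma_L)>0\quad\text{and}\quad a(d_{m_2};\delta,\delta_L)>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessity.} Suppose that $a(d_{m_1};\gamma,\gamma_L)=0$, where $m_1=m$ in case i). Take $\rho$, $K$, $\lambda=\lambda_n$ and $\hat y=(\hat v,\hat Q)=y_n$ from Proposition~\ref{prop:trap}, and let $I_\rho=2$ and $EI=\frac12$. This beam has continuous parameters, the distinct speeds $1/\tau$ and $1/2$, and satisfies $d_2=0$ and $d=d_1\le d_{m_1}+\eta$.

If it were exponentially stable, \eqref{eq:strings} with $f=(\overline{\hat v},0,-\overline{\hat Q},0)$ would have solutions bounded in $L_2$. By \eqref{eq:green},
\[
1+\int\omega\hat Q=[L^1_\lambda(v,Q),\hat y]=[L^1_\lambda\hat y,(v,Q)]\to0 .
\]
This contradicts Lemma~\ref{lem:orth}, applied to $\hat y$ and $(\omega,M)$.

If instead $a(d_{m_2};\delta,\delta_L)=0$, we construct $I_\rho$, $EI$ and $\hat y=(\hat\omega,\hat M)$ by Proposition~\ref{prop:trap}. We take $\rho=2$, $K=\frac12$ and $f=(0,\overline{\hat\omega},0,-\overline{\hat M})$. The same computation gives $1+\int Q\hat\omega\to0$, which again contradicts Lemma~\ref{lem:orth}.

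\emph{Sufficiency in i).} The pair $(b,b_L)$ dominates a positive multiple of $(\gamma,\gamma_L)$. So $a>0$ by Lemma~\ref{lem:index} ii), and Theorem~\ref{thm:main} applies.

\emph{Sufficiency in ii).} By Lemma~\ref{lem:index} ii) and Remark~\ref{rem:string}, there is $c$ such that
\begin{equation}\label{eq:stable}
\|y\|\le c\|L^j_\lambda y\|\qquad(y\in\mathcal D_j,\ \lambda\in\mathbb R,\ j=1,2).
\end{equation}
Assume that $\Psi(\mathcal J)=0$. Then \eqref{eq:strings} has a sequence of solutions with $U=1$ and $F\to0$. Passing to a subsequence, either $|\lambda|\to\infty$ or $\lambda$ converges.

In the first case, let $\hat y=(\hat v,\hat Q)\in\mathcal D_1$ solve $L^1_\lambda\hat y=(\bar v,-\bar Q)$. It is bounded in $L_2$ by \eqref{eq:stable}. From \eqref{eq:green} and Lemma~\ref{lem:orth},
\[
\|(v,Q)\|^2=[L^1_\lambda(v,Q),\hat y]=\int\big(f_1\hat v-f_3\hat Q+\omega\hat Q\big)\to0 .
\]
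Then $(\omega,M)\to0$ by \eqref{eq:strings} and \eqref{eq:stable}, which contradicts $U=1$.

In the second case the solutions are bounded in $H^1$. A subsequence converges uniformly to some $u\ne0$ that satisfies the boundary conditions and \eqref{eq:res} with $f=0$. For this limit, $\lambda\ne0$ by Lemma~\ref{lem:low} and $D=0$ by \eqref{eq:D}.

Suppose that $\delta>0$ on a set $A$ of positive measure. Then $\omega=0$ a.e. on $A$. The derivative of an $H^1$ function vanishes a.e. on its zero set. So the equations for $\omega'$, $M'$ and $Q'$ give successively $M=0$, $Q=0$ and $v=0$ a.e. on $A$. If instead $\delta=0$ a.e., then $\gamma_L>0$ by hypothesis, and $\delta_L>0$ because the second index is positive. Hence $u(1)=0$. In both situations $u$ vanishes at a point, and therefore identically, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:exact} is a statement about classes of beams. We do not claim that an individual beam with $a=0$ fails to be exponentially stable.
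\end{remark}

\begin{example}[Laminates]
Let $\Gamma_k$ be at most countably many disjoint open intervals such that $d\le V$ on $\Gamma_k\times\Gamma_k$ and $\int_{\Gamma_k}b\ge\beta|\Gamma_k|$. Suppose that $b\ge\beta$ a.e. outside their union. Every profile satisfies
\[
\int_{\Gamma_k}b\psi\ge\beta|\Gamma_k|\inf_{\Gamma_k}\psi\ge\beta e^{-V}\int_{\Gamma_k}\psi ,
\]
so $a\ge\beta e^{-V}$. For instance, take $2n$ homogeneous layers of equal length, made of arbitrary materials satisfying \eqref{eq:bounds}, with $\gamma,\delta\ge1$ on every second layer. Grouping the layers in pairs gives $\beta=\frac12$ and $V=2\log\Lambda$, hence $a\ge1/(2\Lambda^2)$. So \eqref{eq:main} gives a rate independent of $n$, although the total variation may grow like $n$.
\end{example}

\begin{example}[Beyond bounded variation]
Let $W(y)=\int e^{d_m(x,y)}dx$. Every $d_m$-profile satisfies $\int\psi\le W(y)\psi(y)$ when $W(y)<\infty$. With $1/\infty=0$, it follows that
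\[
a(d_m;b,b_L)\ge\int\frac bW+\frac{b_L}{W(1)} .
\]
If $b=0$, the profiles $\min\{e^{d_m(\cdot,1)},n\}$ show that equality holds. By Theorem~\ref{thm:exact} i), two positive tip dampers alone stabilize all beams with $d\preceq d_m$ if and only if
\[
\int_0^1\exp\Big(\int_\xi^1m\Big)d\xi<\infty .
\]
Bounded variation is the case $m\in L_1$. For $m=\mu/\xi$ with $\mu>0$, which allows infinite variation at the clamped end, the condition is $\mu<1$. The same threshold holds for any nonzero comparable dampers that vanish near $\xi=0$. Indeed, $W$ is finite on $(0,1]$ when $\mu<1$, while for $\mu\ge1$ the profiles $\min\{1/\xi,n\}$ show that the index is zero.
\end{example}

\begin{example}[Uniformly positive damping]
The numerical factor in \eqref{eq:main} is very conservative. For uniformly positive damping, a classical perturbed energy (cf. \cite{Haraux}) gives better numbers, also without regularity. Let $q=(w,\phi)$, $\|q\|_R^2=\int q^*Rq$ and $\mathcal P(q)=\int(K|w'-\phi|^2+EI|\phi'|^2)$. Suppose that $S\ge2\alpha R$, and that $\alpha D(q)\le\sigma\mathcal P(q)$ whenever $q(0)=0$, where $\alpha>0$ and $\frac12\le\sigma<1$. Then
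\[
V=\|\dot q+\alpha q\|_R^2+\alpha^2\|q\|_R^2+\mathcal P(q)-\alpha D(q)
\]
satisfies $(1-\sigma)\|z\|_Z^2\le V\le2\|z\|_Z^2$. Along classical solutions,
\[
\dot V+2\alpha V=-2D(\dot q+\alpha q)+4\alpha\|\dot q+\alpha q\|_R^2\le0 .
\]
In the example of \cite{MWL} all coefficients lie in $[0.39,0.41]$. The inequalities $\|q\|\le\frac2\pi\|q'\|$, $|q(1)|\le\|q'\|$ and $\|w'\|\le\|w'-\phi\|+\frac2\pi\|\phi'\|$ give $D\le2(1+4/\pi^2)\frac{0.41}{0.39}\mathcal P\le3\mathcal P$. We may thus take $\alpha=0.3$ and $\sigma=0.9$, and obtain $\|T(t)z_0\|_Z\le\sqrt{20}\,e^{-0.3t}\|z_0\|_Z$. The rate reported in \cite{MWL} is $0.0311$.
\end{example}

\section{Conclusions}\label{sec:con}

For a Timoshenko beam with measurable parameters, bounded above and below, a positive damping index yields an explicit decay rate, and the cubic dependence on the index is optimal. The same index gives the exact condition for the stability of all beams with a prescribed bound on the local variation, in the two settings of Theorem~\ref{thm:exact}. For dampers that do not overlap our result is only qualitative, and it assumes continuous parameters and distinct speeds. An explicit rate in that case is not obtained here.

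\begin{thebibliography}{99}
\bibitem{Kim} J. U. Kim and Y. Renardy, ``Boundary control of the Timoshenko beam,'' \textit{SIAM J. Control Optim.}, vol. 25, pp. 1417--1429, 1987.
\bibitem{Raposo} C. A. Raposo, J. Ferreira, M. L. Santos and N. N. O. Castro, ``Exponential stability for the Timoshenko system with two weak dampings,'' \textit{Appl. Math. Lett.}, vol. 18, pp. 535--541, 2005.
\bibitem{Shi} D. Shi and D. Feng, ``Exponential decay of Timoshenko beam with locally distributed feedback,'' \textit{IMA J. Math. Control Inform.}, vol. 18, pp. 395--403, 2001.
\bibitem{Cavalcanti} M. M. Cavalcanti \textit{et al.}, ``Uniform decay rates for the energy of Timoshenko system with the arbitrary speeds of propagation and localized nonlinear damping,'' \textit{Z. Angew. Math. Phys.}, vol. 65, 2014.
\bibitem{Alves} L. G. R. Alves, M. de O. Alves and R. N. Monteiro, ``Unique continuation and localized damping effects in non-homogeneous Timoshenko systems,'' \textit{ESAIM Control Optim. Calc. Var.}, vol. 32, art. 60, 2026.
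\bibitem{MWL} A. Mattioni, Y. Wu and Y. Le Gorrec, ``A Lyapunov approach for the exponential stability of a damped Timoshenko beam,'' arXiv:2209.15281, 2022.
\bibitem{Mora} L. A. Mora and K. Morris, ``Exponential decay rate of linear port-Hamiltonian systems: a multiplier approach,'' \textit{IEEE Trans. Automat. Control}, vol. 69, 2024.
\bibitem{Coron} J.-M. Coron, ``Strict Lyapunov function for the one-dimensional linear wave equation with a locally distributed damping,'' arXiv:2607.13811, 2026.
\bibitem{Schmid} J. Schmid, ``Stabilization of port-Hamiltonian systems with discontinuous energy densities,'' arXiv:1809.00857, 2018.
\bibitem{Cox} S. Cox and E. Zuazua, ``The rate at which energy decays in a string damped at one end,'' \textit{Indiana Univ. Math. J.}, vol. 44, pp. 545--573, 1995.
\bibitem{Fanelli} F. Fanelli and E. Zuazua, ``Weak observability estimates for 1-D wave equations with rough coefficients,'' arXiv:1305.0530, 2013.
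\bibitem{Castro} C. Castro and E. Zuazua, ``Concentration and lack of observability of waves in highly heterogeneous media,'' \textit{Arch. Ration. Mech. Anal.}, vol. 164, pp. 39--72, 2002.
\bibitem{Trostorff} S. Trostorff and M. Waurick, ``Characterisation for exponential stability of port-Hamiltonian systems,'' arXiv:2201.10367, 2022.
\bibitem{Kuettler} H. Kuettler and M. Waurick, ``Exponential stability of port-Hamiltonian systems with unstructured, measurable Hamiltonian densities,'' arXiv:2610.41326, 2026.
\bibitem{Wei} D. Wei, ``Diffusion and mixing in fluid flow via the resolvent estimate,'' \textit{Sci. China Math.}, vol. 64, pp. 507--518, 2021; arXiv:1811.11904.
\bibitem{Privat} Y. Privat, E. Tr\'elat and E. Zuazua, ``Optimal observation of the one-dimensional wave equation,'' \textit{J. Fourier Anal. Appl.}, vol. 19, pp. 514--544, 2013.
\bibitem{Haraux} A. Haraux and E. Zuazua, ``Decay estimates for some semilinear damped hyperbolic problems,'' \textit{Arch. Ration. Mech. Anal.}, vol. 100, pp. 191--206, 1988.
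\end{thebibliography}

\end{document}
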